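# BEYOND UNIFORM INTEGRABILITY: A SYMMETRY PROOF OF THE EFFECT-CLASS EFFICIENCY CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Effect-Class Exploration (ECE) saves interactions by continuing one rollout from each group of actions with the same immediate outcome. Its efficiency theorem states that, under a hard budget $B$, gradient mean squared error is asymptotic to expected pool cost times pool variance, divided by $B$. The original proof handles the random number of pools with a stopped-sum isometry, count concentration, and uniform integrability. We replace this machinery with three short calculations. Given the number of completed pools, all but the last are exchangeable. Two of them determine the squared error of their average, a third supplies the mean cost, and a counting bound controls the last pool. The proof uses no martingale and no probabilistic limit theorem. It establishes the full theorem, with only second moments and arbitrary dependence between a pool's cost and its gradient. It also gives an explicit budget beyond which the predicted ordering of errors holds.

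## 1 INTRODUCTION

A sampling method that lowers cost may also raise variance. The classical way to weigh these effects is to multiply the cost of one replication by its variance (Hammersley & Handscomb, 1964; Glynn & Whitt, 1992). Anonymous (2027, Theorem 1) proves such a criterion for ECE, a rollout collector for language model agents. The theorem identifies the limiting mean squared error (MSE) constant under a hard interaction budget and compares it with that of every fixed-width direct sampler.

The variance of a single pool of rollouts follows from conditioning. The obstacle is that *the number of pools depends on the values being averaged*. Rollout lengths determine when the budget runs out, and they can be correlated with the gradients. The original proof compares the stopped sum with a sum of deterministic length. It then needs uniform integrability to replace the random denominator inside an expectation.

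We keep the random denominator and use a symmetry known from fixed-cost survey sampling (Pathak, 1976): reordering the pools before the last one does not change when collection stops. This turns the MSE of their average into an expression involving two pools and the count. A second use of the same symmetry evaluates that expression up to a bounded shift in the budget.

This note makes two contributions:

- **An elementary proof of the full criterion.** Its tools are exchangeability, the law of total variance, and the triangle inequality. No result of the source paper is assumed.
- **A finite-budget guarantee.** The same argument bounds the actual stopped MSE from both sides, which makes "sufficiently large budget" explicit.

## 2 RELATED WORK

**Budget-constrained simulation.** Glynn & Whitt (1992) justify and extend the cost–variance principle through a large-budget limit theorem. Glynn & Heidelberger (1990) give exact expectations and bias expansions for sample means that exclude or include the replication crossing a budget threshold. The ECE reservation rule produces a mean of the second kind. The ECE model, its variance formula, and the theorem reproved here are due to Anonymous (2027).

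**Fixed-cost sampling.** The closest ideas come from Pathak (1976), who constructs unbiased estimators when units are sampled until their total cost reaches a quota. Mitra & Pathak (1984) study the asymptotic normality and cost efficiency of this design. Kremers & Robson (1987) treat unbiased estimation when sampling from renewal processes. The exchangeability we use belongs to this literature, and Eq. (7) below is the iid form of its variance identity. Finite-population analogues of Eq. (8) may appear there as well. Our contribution is the resulting proof of the hard-budget theorem, and we claim no priority for its individual steps.

**Stopped sums.** The standard approach to randomly indexed sums combines the central limit theorem of Anscombe (1952) with uniform integrability (Gut, 2009). For Markov chain averages with a deterministic denominator, Łatuszyński et al. (2013) obtain finite-sample MSE upper bounds from Wald's identities and an overshoot inequality. Like them, we separate a boundary term with the triangle inequality in $L^2$. Our main term needs none of these stopped-sum results.

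## 3 PRELIMINARY STUDY

A small example shows which variance formula survives stopping. It adapts the bias example of Anonymous (2027) and is not used in the proof.

Let the costs $C_i$ be iid and uniform on $\{1,2\}$, and let $Y_i=2C_i-3$, which has mean zero and variance one. Let $n$ be the largest number of initial observations whose total cost is at most $4$. Write $\bar Y_n$ for their average and set $D=(Y_1-Y_2)^2/2$.

| First $n$ costs, in any order | Probability | $n$ | $\bar Y_n^2$ | Conditional mean of $D$ |
|---|---|---|---|---|
| $2,2$ | $1/4$ | 2 | $1$ | $0$ |
| $1,2$ | $1/4$ | 2 | $0$ | $2$ |
| $1,1,2$ | $3/8$ | 3 | $1/9$ | $4/3$ |
| $1,1,1$ | $1/16$ | 3 | $1$ | $0$ |
| $1,1,1,1$ | $1/16$ | 4 | $1$ | $0$ |

Table 1: **A stopped average whose values determine its costs.**

Treating the count as independent of the values predicts an MSE of $\mathbb E[1/n]=79/192$. The true MSE is $5/12=80/192$, which equals $\mathbb E[D/n]$. Appendix A.2 shows that this equality holds in general.

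## 4 METHOD

### 4.1 Sampling Model

We use the assumptions of Anonymous (2027). The policy parameter $\theta$, node distribution $\mu$, and horizon $H$ are fixed. A *pool* draws a node $v\sim\mu$ and then draws candidates that are iid given $v$, each with its own potential continuation. Candidate $i$ has:

- a one-step effect $Z_i$, in a finite set that may depend on $v$;
- a continuation length $\Lambda_i\in\{0,\dots,H-1\}$, with overall mean $\bar\ell$;
- a gradient contribution $X_i=G(\tau_i)\nabla_\theta\log p_\theta(\tau_i\mid v)\in\mathbb R^d$, where $\tau_i$ is its full trajectory and $G$ is the return.

We assume $\mathbb E\|X_i\|^2<\infty$, parameter-independent policy support, and that the expected return $J(\theta)$ can be differentiated under the expectation. Since $p_\theta\nabla_\theta\log p_\theta=\nabla_\theta p_\theta$, we have $\mathbb EX_i=\nabla_\theta J=:g_\star$.

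For a random vector, write $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$, and similarly for conditional variances. Define the following functions of $v$:

$$
p_e=\Pr(Z_i=e\mid v),\quad m=\mathbb E[X_i\mid v],\quad m_e=\mathbb E[X_i\mid v,Z_i=e],\quad \sigma_e^2=\operatorname{Var}(X_i\mid v,Z_i=e).
$$

The four variance components are

$$
T=\operatorname{Var}(m),\quad A=\mathbb E\sum_e p_e\|m_e-m\|^2,\quad W=\mathbb E\sum_e p_e\sigma_e^2,\quad Q=\mathbb E\sum_e p_e^2\sigma_e^2. \tag{1}
$$

### 4.2 Collectors and the Reservation Rule

Direct sampling of width $w$ completes all $w$ candidates, at cost $w+\sum_i\Lambda_i$.

ECE of width $M$ groups its $M$ candidates by effect. Let $M_e$ be the size of class $e$. Given the node, the candidates, and all potential continuations, ECE chooses independent uniform representatives $I_e$ from the nonempty classes. Its cost is $M+\sum_{e:M_e>0}\Lambda_{I_e}$, whose mean we denote by $c_{\mathrm E}(M)$. The two pool estimates are

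$$
\widehat g_{\mathrm D,w}=\frac1w\sum_{i=1}^wX_i,\qquad \widehat g_{\mathrm E,M}=\frac1M\sum_{e:M_e>0}M_eX_{I_e}. \tag{2}
$$

Each collector has a fixed reserve $R$ that bounds its pool cost, such as its width times $H$. Starting with budget $B$, it runs independent pools to completion for as long as at least $R$ interactions remain. It returns the average of all completed pool estimates. We denote the MSE of this average about $g_\star$ by $\mathcal R_{\mathrm E}(B)$ or $\mathcal R_{\mathrm D,w}(B)$.

### 4.3 Budget Efficiency

**Theorem 1** (Efficiency criterion; Anonymous, 2027)**.** *Fix $M\ge1$ in the model above.*

1. *As $B\to\infty$,*
$$
B\,\mathcal R_{\mathrm E}(B)\to\mathcal C_{\mathrm E}:=c_{\mathrm E}(M)\left[T+\frac{A+W}{M}+\frac{M-1}{M}Q\right].
$$
2. *For each fixed $w\ge1$, $B\,\mathcal R_{\mathrm D,w}(B)\to\mathcal C_{\mathrm D}(w):=(1+\bar\ell)(wT+A+W)$. The smallest of these constants is $\mathcal C_{\mathrm D}^\star=(1+\bar\ell)(T+A+W)$, reached at $w=1$.*
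3. *The ECE constant is below every direct constant if and only if $\mathcal C_{\mathrm E}<\mathcal C_{\mathrm D}^\star$. In that case, for each fixed $w$, $\mathcal R_{\mathrm E}(B)<\mathcal R_{\mathrm D,w}(B)$ for all sufficiently large $B$.*

*Proof sketch.* Let pool $i$ have estimate $Y_i$ with variance $V$, and cost $C_i$ with mean $c$. Let $n$ count the pools before the last, and set $D=\|Y_1-Y_2\|^2/2$. By symmetry, the average of these $n$ pools has MSE exactly $\mathbb E[D/n]$. By symmetry again, $cV=\mathbb E[DC_3]=\mathbb E[D\bar C]$, where $\bar C$ is the average cost of pools $3,\dots,n$. Since $n\bar C$ is always within $4R$ of $B$, this gives $B\,\mathbb E[D/n]\to cV$. Restoring the last pool changes the root MSE by $O(1/B)$, and the law of total variance supplies $V$ for each collector. Appendices A.1–A.3 give the complete proof. □

## 5 COMPARISON WITH EXISTING PROOFS

**The original proof.** The hard-budget limit in Anonymous (2027, Appendix D.4) uses four lemmas and a concluding $L^2$ approximation, spanning its Eqs. (94)–(114). Table 2 shows what replaces them. Our single-pool calculation condenses the conditioning argument of that paper, so the substantive simplification lies in the treatment of stopping.

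| Task | Original proof | This proof |
|---|---|---|
| Second moment under stopping | Predictable isometry (Lemma 3) | Expand one square, Eq. (7) |
| Relating the count to $B/c$ | Stopped cost moments and count concentration (Lemma 4) | Average one cost, Eq. (8) |
| Removing the random denominator | Truncation, a fourth-moment recursion, and uniform integrability (Lemmas 5–6) | Not needed |
| Last pool | Included in the stopped sum | Count points in an interval, Eq. (9) |
| Result | A limit | A limit with explicit two-sided bounds |

Table 2: **Ingredients of the two hard-budget proofs.** Lemma numbers refer to the source paper.

**The classical route.** A brief derivation can also be assembled from citations. Anscombe's theorem and the renewal law of large numbers give a Gaussian limit for the scaled error. Uniform integrability, obtained from results on stopped random walks or by matching second moments through Wald's identity, then gives convergence of the MSE. That route places the difficulty inside the cited theorems. Appendix A.2 needs none of them, and all of its estimates hold at a single finite budget.

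## 6 CONCLUSION

The ECE efficiency criterion follows from a single-pool variance calculation and the symmetry of the pools preceding the last one. The argument keeps the original assumptions and yields an explicit budget threshold (Appendix A.4). Like the original theorem, it concerns a frozen policy. Updating the policy between pools breaks the symmetry and is not covered.

## A PROOFS

### A.1 Single-Pool Variances

**Lemma 1** (Pool moments)**.** *Both estimates in Eq. (2) have mean $g_\star$. Their variances are*

$$
V_{\mathrm D}(w)=T+\frac{A+W}{w},\qquad V_{\mathrm E}(M)=V_{\mathrm D}(M)+\frac{M-1}{M}Q. \tag{3}
$$

*Proof.* The law of total variance gives $\mathbb E\operatorname{Var}(X_i\mid v)=A+W$. Given $v$, the direct estimate averages $w$ iid vectors with mean $m$. Its mean is therefore $g_\star$ and its variance is $T+(A+W)/w$.

Now form both estimates from the same $M$ candidates. Condition on the node, all effect labels, and the representative indices. The selection probabilities depend only on the labels, so the $X_i$ are conditionally independent, with means $m_{Z_i}$ and variances $\sigma^2_{Z_i}$. Both estimates have conditional mean $M^{-1}\sum_eM_em_e$, so ECE also has mean $g_\star$.

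The conditional variances are $M^{-2}\sum_eM_e^2\sigma_e^2$ for ECE and $M^{-2}\sum_eM_e\sigma_e^2$ for direct sampling. Subtracting the two total-variance decompositions gives

$$
V_{\mathrm E}(M)-V_{\mathrm D}(M)=\frac1{M^2}\,\mathbb E\sum_eM_e(M_e-1)\sigma_e^2=\frac{M-1}{M}Q. \tag{4}
$$

For the last equality, $M_e(M_e-1)$ counts ordered pairs of distinct candidates with effect $e$, so its mean given $v$ is $M(M-1)p_e^2$. □

### A.2 Risk under a Hard Budget

Let $(Y_i,C_i)_{i\ge1}$ be iid pairs, where $Y_i\in\mathbb R^d$ has mean $g_\star$ and variance $V<\infty$, and $0<b\le C_i\le R$. The two members of a pair may be arbitrarily dependent. Put

$$
c=\mathbb EC_1,\qquad h=\lceil R/b\rceil,\qquad t_k=\sum_{i=1}^kC_i,\qquad \bar Y_k=\frac1k\sum_{i=1}^kY_i.
$$

The reservation rule completes $N=\min\{k\ge1:t_k>B-R\}$ pools and has MSE $\mathcal R(B)=\mathbb E\|\bar Y_N-g_\star\|^2$.

**Theorem 2** (Two-sided hard-budget bound)**.** *For $B>4R$, let $\varepsilon_B=2R\sqrt{hV}/(B-R)$. Then*

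$$
\sqrt{\frac{cV}{B+R}}-\varepsilon_B\;\le\;\sqrt{\mathcal R(B)}\;\le\;\sqrt{\frac{cV}{B-4R}}+\varepsilon_B. \tag{5}
$$

*In particular, $B\,\mathcal R(B)\to cV$ as $B\to\infty$.*

*Proof.* Subtract $g_\star$ from each $Y_i$, so that $\mathbb EY_i=0$. Set $n=N-1$ and $D=\|Y_1-Y_2\|^2/2$, and note that $\mathbb ED=V$. The stopping rule gives

$$
B-2R<t_n\le B-R. \tag{6}
$$

Hence $3\le n\le B/b$, and all expectations below are finite.

Permuting the first $k$ pairs preserves both the law of the sequence and the event $\{n=k\}=\{t_k\le B-R<t_{k+1}\}$. Thus, **given $n$, the first $n$ pairs are exchangeable.**

*Step 1: two pools give the error.* Expand $\|\bar Y_n\|^2$ into $n$ diagonal and $n(n-1)$ off-diagonal terms. Conditioning on $n$ and using exchangeability,

$$
\mathbb E\|\bar Y_n\|^2=\mathbb E\left[\frac{\|Y_1\|^2+\|Y_2\|^2}{2n}+\Big(1-\frac1n\Big)\langle Y_1,Y_2\rangle\right]=\mathbb E\Big[\frac Dn\Big]+\mathbb E\langle Y_1,Y_2\rangle=\mathbb E\Big[\frac Dn\Big]. \tag{7}
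$$

The term $\mathbb E\langle Y_1,Y_2\rangle$ no longer involves $n$, so it vanishes by independence.

*Step 2: a third pool gives the cost.* Let $\bar C=(C_3+\dots+C_n)/(n-2)$. The cost $C_3$ is independent of $D$, and permuting pairs $3,\dots,n$ leaves $D$ unchanged. Therefore

$$
cV=\mathbb E[DC_3]=\mathbb E[D\bar C]=\mathbb E\Big[\frac Dn\cdot n\bar C\Big].
$$

By Eq. (6), $n\bar C=t_n+(2\bar C-C_1-C_2)$ always lies between $B-4R$ and $B+R$. Since $D\ge0$, Eq. (7) yields

$$
\frac{cV}{B+R}\le\mathbb E\|\bar Y_n\|^2\le\frac{cV}{B-4R}. \tag{8}
$$

*Step 3: the last pool changes little.* By Eq. (6), $N=j$ implies the event $F_j=\{B-2R<t_{j-1}\le B-R\}$, which is independent of $Y_j$. The partial sums are at least $b$ apart, so at most $h$ of the events $F_j$ occur. Hence

$$
\mathbb E\|Y_N\|^2\le\sum_{j\ge1}\mathbb E\big[\|Y_j\|^2\mathbf 1_{F_j}\big]=V\,\mathbb E\sum_{j\ge1}\mathbf 1_{F_j}\le hV. \tag{9}
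$$

Also, Eq. (7) gives $\mathbb E\|\bar Y_n\|^2\le V\le hV$. Since $\bar Y_N-\bar Y_n=(Y_N-\bar Y_n)/N$ and $N>(B-R)/R$, the triangle inequality in $L^2$ gives

$$
\big(\mathbb E\|\bar Y_N-\bar Y_n\|^2\big)^{1/2}\le\frac{R}{B-R}\cdot2\sqrt{hV}=\varepsilon_B.
$$

Combining this with Eq. (8) by the same triangle inequality proves Eq. (5). After multiplication by $\sqrt B$, both bounds in Eq. (5) tend to $\sqrt{cV}$. □

### A.3 Proof of the Efficiency Criterion

*Proof of Theorem 1.* For either collector, the pool estimate–cost pairs are iid and the costs lie in $[1,R]$. By Lemma 1, the estimates have mean $g_\star$ and finite variance. A direct pool has mean cost $w(1+\bar\ell)$. Theorem 2 therefore gives

$$
B\,\mathcal R_{\mathrm E}(B)\to c_{\mathrm E}(M)V_{\mathrm E}(M)=\mathcal C_{\mathrm E},\qquad B\,\mathcal R_{\mathrm D,w}(B)\to w(1+\bar\ell)V_{\mathrm D}(w)=\mathcal C_{\mathrm D}(w).
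$$

The constant $\mathcal C_{\mathrm D}(w)=(1+\bar\ell)(wT+A+W)$ is nondecreasing in $w$, so its minimum is $\mathcal C_{\mathrm D}(1)=\mathcal C_{\mathrm D}^\star$. Thus $\mathcal C_{\mathrm E}$ is below every direct constant exactly when $\mathcal C_{\mathrm E}<\mathcal C_{\mathrm D}^\star$. In that case, for each fixed $w$, the quantity $B[\mathcal R_{\mathrm D,w}(B)-\mathcal R_{\mathrm E}(B)]$ has a positive limit and is eventually positive. □

If pools are admitted in batches of a fixed size $s$, apply Theorem 2 to the batch averages. Their mean cost is $sc$ and their variance is $V/s$, so the limits are unchanged.

### A.4 An Explicit Budget Threshold

The following consequence goes beyond Theorem 1 and is not needed for its proof.

**Corollary 1** (Finite-budget ordering)**.** *Admit pools one at a time, with reserve $MH$ for ECE and $wH$ for direct sampling. Suppose $\delta=\sqrt{\mathcal C_{\mathrm D}(w)}-\sqrt{\mathcal C_{\mathrm E}}>0$. Then $\mathcal R_{\mathrm E}(B)<\mathcal R_{\mathrm D,w}(B)$ whenever*

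$$
B>\max\left\{8MH,\;8wH,\;\frac{16H^3}{\delta^2}\Big(M\sqrt{V_{\mathrm E}(M)}+w\sqrt{V_{\mathrm D}(w)}\Big)^2\right\}. \tag{10}
$$

*Proof.* In Theorem 2, take $B\ge8R$ and put $x=4R/B\le1/2$. Then $(1-x)^{-1/2}\le1+x$ and $(1+x/4)^{-1/2}\ge1-x$. Using $c\le R\le B/8$ in Eq. (5), we obtain

$$
\Big|\sqrt{B\,\mathcal R(B)}-\sqrt{cV}\Big|\le x\sqrt{cV}+\sqrt B\,\varepsilon_B\le\Big(\sqrt2+\frac{16}{7}\Big)R\sqrt{\frac{hV}{B}}\le4R\sqrt{\frac{hV}{B}}.
$$

For either collector, take $b$ to be its width, so that $h=H$. Under Eq. (10), the two error bounds sum to less than $\delta$. Hence $\sqrt{B\,\mathcal R_{\mathrm E}(B)}<\sqrt{B\,\mathcal R_{\mathrm D,w}(B)}$. □
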